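# EXCHANGING RESIDUALS IN FACTOR ANALYSIS: WHEN TRACE AND DETERMINANT ARE THE ONLY INVARIANTS

Claude

*Autonomous unpublished manuscript*

When two variables exchange their residuals from the regression on the other variables, two communalities change while the covariances, the trace and the determinant are conserved. This paper asks whether repeated exchanges conserve anything else. If the $n\ge3$ variables have equal covariances after suitable sign reversals, exchanges only permute the communalities. For all other covariances they are ergodic on almost every set of positive definite matrices with given trace and determinant, so every measurable invariant is almost everywhere a function of these two. If in addition $n\ge4$ and no covariance is zero, they are ergodic on every such set, and on the corresponding sets of singular Gramian matrices. If $n\ge7$ and the covariances are algebraically independent, as they are for almost all data, every positive definite matrix can be carried arbitrarily close to every other one with the same covariances, trace and determinant.

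Key words: communality, minimum trace factor analysis, tau-equivalence, ergodicity.

## 1. Introduction

Let $\Sigma_0=(\sigma_{ij})$ be a covariance matrix of order $n\ge3$ whose diagonal has been set to zero. The communality problem concerns the vectors $h$ for which

$$\Sigma(h)=\Sigma_0+\operatorname{diag}(h_1,\dots,h_n) \tag{1}$$

is Gramian. Minimum trace factor analysis (MTFA) seeks the one with the smallest sum [Bentler, 1972]. Constrained MTFA (CMTFA) also keeps each $h_i$ from exceeding the observed variance, and yields the greatest lower bound to reliability.

Woodhouse and Jackson [1977] searched for this bound by alternately subtracting the smallest eigenvalue and shifting variance between two diagonal entries. Ten Berge, Snijders and Zegers [1981, Section 3] recognized the second step as one half of a simple operation: regress two variables on all the others, and let them exchange their residuals. They noted that the full exchange preserves trace, rank and determinant. It seems not to have been asked whether that list is complete, or which communalities can be reached by exchanging repeatedly. We take up these questions, without imposing upper bounds on the communalities.

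Call $\Sigma_0$ *uniform* if $\sigma_{ij}=\sigma s_is_j$ for all $i\ne j$, with $\sigma$ real and $s_i=\pm1$. For $\sigma\ge0$ this is, apart from reversed keying, the structure of essentially tau-equivalent items [Novick & Lewis, 1967]. In the uniform case an exchange merely transposes two communalities, so every symmetric function of $h$ is conserved. We shall see that this is the only case in which a positive definite $\Sigma(h)$ has further measurable invariants, null sets being disregarded.

The closest earlier work lies outside psychometrics. For $n=3$ the exchanges are, up to an interchange of coordinates, transformations studied by Adler [1993] and by Noumi and Yamada [1998]. That such involutions of a cubic curve compose to rotations is classical, cf. Duistermaat [2010]. An exchange is also an overrelaxation step in the sense of Creutz [1987] and Neal [2003]. The idea of deriving ergodicity from irrational rotations on intersecting families of circles is taken from Goldman [1997]. Previte and Xia [2000] used it to obtain dense orbits on character varieties.

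For algebraic surfaces, the dimension that corresponds to $n=4$, Cantat and Dujardin [2021] classify the invariant measures of large automorphism groups containing such rotations. For K3 and Enriques surfaces they also describe orbit closures, assuming that no proper algebraic subset is invariant. In higher dimensions Oguiso [2026] finds Zariski dense orbits on the related Wehler hypersurfaces. These theorems are not used below. Our results cover arbitrarily many variables and concern density in the ordinary sense. They identify the exceptional data for ergodicity on almost every level exactly, and for generic data with $n\ge7$ they exclude all proper closed invariant subsets of a positive definite level.

Section 2 collects the facts that are needed throughout. Section 3 treats arbitrary covariances and almost all values of trace and determinant. Section 4 treats all values, including determinant zero, for $n\ge4$ and nonzero covariances. Section 5 treats all positive definite starting points, for $n\ge7$ and algebraically independent covariances.

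## 2. Some Preliminary Facts

Let $A$ be a set of variables and $R$ its complement, and let the submatrix $\Sigma_R$ of $\Sigma(h)$ be positive definite. The partial covariance matrix of $A$ given $R$ is $\Sigma_A-\Sigma_{AR}\Sigma_R^{-1}\Sigma_{RA}$. It is Gramian if and only if $\Sigma(h)$ is, and its determinant is $\det\Sigma(h)/\det\Sigma_R$. Its diagonal entries have the form $h_i-m_i$. The $m_i$ and the off-diagonal entries depend on $h$ only through $h_R$.

For $A=\{i,j\}$, the *exchange* $E_{ij}$ interchanges the two partial variances:

$$h_i\mapsto h_j-m_j+m_i,\qquad h_j\mapsto h_i-m_i+m_j. \tag{2}$$

It is an involution that preserves volume, trace, determinant and the Gramian property. Variables can be partialled out in stages. Hence, for any $A$ containing $i$ and $j$, $E_{ij}$ acts on the partial covariance matrix of $A$ as the exchange of that smaller matrix. The *orbit* of $h$ consists of all points reached from $h$ by finitely many exchanges.

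For $\delta\ge0$ define the compact convex set

$$Q=\{h\mid \Sigma(h)\text{ Gramian},\ \operatorname{tr}\Sigma(h)=\tau,\ \det\Sigma(h)\ge\delta\}. \tag{3}$$

Suppose that $Q$ has a point with determinant greater than $\delta$. Then the points with determinant $\delta$ form the boundary of $Q$ in the hyperplane of trace $\tau$. We call this boundary the *level* $L=L(\tau,\delta)$. For $\delta=0$ the supposition means that $\tau$ exceeds the MTFA trace. For $\delta>0$ it only excludes cases where $Q$ has at most one point, since $\log\det$ is strictly concave.

Fixing $h_R$, with $\Sigma_R$ positive definite, cuts out an *$A$-section* of $L$. On a level, "almost every" refers to $(n-2)$-dimensional area. The exchanges are *ergodic* on $L$ if every measurable function that they leave invariant almost everywhere is constant almost everywhere. Applying this to the members of a countable base of open sets shows that almost every orbit is then dense in $L$. Elementary dimension theory of semialgebraic sets is used freely [Bochnak, Coste & Roy, 1998].

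*Lemma 2.1. Within a Triple the Exchanges Are Reflections of a Circle*

Number the variables of a triple 1, 2, 3. Let their partial covariance matrix $M$, given all other variables, have diagonal $(x,y,z)$ and off-diagonal entries $c_{ij}$. On a section, $t=\operatorname{tr}M$ and $d=\det M$ are fixed. Put $\alpha=c_{23}^2$, $\beta=c_{13}^2$, $\gamma=c_{12}^2$ and $e=d-2c_{12}c_{13}c_{23}$. The section consists of the Gramian points of the plane cubic

$$x+y+z=t,\qquad xyz-\alpha x-\beta y-\gamma z=e. \tag{4}$$

We call the section an *oval* if its plane contains a positive definite $M$ with $\det M>d$, and if, in case $d=0$, also

$$c_{12}c_{13}c_{23}\ne0,\qquad t\ne \frac{c_{12}c_{13}}{c_{23}}+\frac{c_{12}c_{23}}{c_{13}}+\frac{c_{13}c_{23}}{c_{12}}. \tag{5}$$

Define $W=E_{12}E_{23}E_{13}E_{23}$, with the rightmost factor applied first. The lemma states that an oval has a smooth angular coordinate in which the three exchanges are reflections. Thus $W$ is a rotation, with an angle that depends continuously on the oval. Moreover, $W$ is not the identity if $\beta\ne\gamma$.

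*Proof.* On an oval $x,y,z>0$, and the gradient of $\det M$ within the plane does not vanish. For $d>0$ this follows from the concavity of $\log\det$. For $d=0$, condition (5) excludes matrices of rank one. The smallest eigenvalue is then simple on the oval, and it is a concave function that is positive somewhere in the plane, so its gradient is nonzero.

Take as angular coordinate the normalized time of the Hamiltonian flow of $\det M$ in the plane. The exchanges are

$$\begin{aligned}
E_{12}(x,y,z)&=\bigl(y+(\beta-\alpha)/z,\ \ x+(\alpha-\beta)/z,\ \ z\bigr),\\
E_{13}(x,y,z)&=\bigl(z+(\gamma-\alpha)/y,\ \ y,\ \ x+(\alpha-\gamma)/y\bigr),\\
E_{23}(x,y,z)&=\bigl(x,\ \ z+(\gamma-\beta)/x,\ \ y+(\beta-\gamma)/x\bigr).
\end{aligned} \tag{6}$$

Each preserves $\det M$ and has Jacobian $-1$ in the plane. Each therefore reverses the flow, and is a reflection of the angle. Continuity follows from the smooth dependence of the flow on its parameters.

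Composing the maps (6) gives $W(x,y,z)=(x^*,y^*,z^*)$, where

$$\begin{aligned}
y_1&=z+(\gamma-\beta)/x,\\
x_2&=y+(\beta-\gamma)/x+(\gamma-\alpha)/y_1,\\
z^*&=z+(\gamma-\beta)(1/x-1/x_2),\\
y^*&=x_2+(\alpha-\beta)/z^*,\\
x^*&=x+(\gamma-\beta)/x_2+(\alpha-\gamma)/y_1+(\beta-\alpha)/z^*.
\end{aligned} \tag{7}$$

Here $x_2$ is the first coordinate after $E_{13}E_{23}$. If $\beta\ne\gamma$ and $W$ were the identity, we would have $x_2=x$ throughout. Then $E_{13}$ would fix every point of the oval, which a reflection does not do. □

We say that a triple *turns* at $h$ if its section through $h$ is an oval on which $W$ has infinite order, for some numbering of the triple. Then $W$ is an irrational rotation. It is ergodic on the oval, and the orbit of $h$ is dense there.

One further consequence of (7) will be needed. In the coordinates $(x,y,1/z)$ the map $W$ is regular at $1/z=0$, provided that $x\ne0$ and $xy+\beta-\gamma\ne0$. There it reduces to

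$$(x,y)\mapsto(\lambda x,\ y/\lambda),\qquad \lambda=\frac{xy}{xy+\beta-\gamma}. \tag{8}$$

*Lemma 2.2. The Cubic Is Irreducible for Almost All Remaining Communalities*

Let $n\ge4$, let $\sigma_{12}\sigma_{13}\sigma_{23}\ne0$, put $R=\{4,\dots,n\}$, and fix $\tau$ and $\delta$. Then for $h_R$ outside a proper algebraic subset, (5) holds and the cubic (4) is irreducible over the complex numbers. The set $X$ of complex $h$ with trace $\tau$, determinant $\delta$ and $\det\Sigma_R\ne0$ is irreducible, of dimension $n-2$.

*Proof.* The coefficients in (4) are rational functions of $h_R$. Along a ray $h_R=\rho+w\mathbf 1$, with $w\to\infty$, we have

$$c_{ij}\to\sigma_{ij},\qquad e\to-2\sigma_{12}\sigma_{13}\sigma_{23},\qquad t\to-\infty. \tag{9}$$

So (5) holds for large $w$, and none of $t\alpha+e$, $t\beta+e$, $t\gamma+e$ vanishes identically.

A reducible cubic contains a line. The leading term $xyz$ forces one of $x,y,z$ to be constant on that line. Substituting a constant $z$ in (4) gives $z=0$, $\alpha=\beta$ and $t\beta+e=0$, and the other two cases are symmetric. This proves the first statement.

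The set $X$ is a hypersurface in an open part of the trace hyperplane, so each component has dimension $n-2$. The fibres over $h_R$ are the curves (4), so each component projects onto a dense set of values $h_R$. As the general fibre is irreducible, there is just one component. □

*Lemma 2.3. Identifying Exchanged Points Makes a Level Convex*

Let $L$ be a level with $\delta>0$, or a level with $\delta=0$ for which $n\ge4$ and no covariance is zero. Let $D_{ij}$ be the interior of the convex set obtained from $Q$ by dropping the coordinates $h_i$ and $h_j$. Then:

(a) Above $D_{ij}$ lie two sheets of $L$, which $E_{ij}$ interchanges. Null sets in either sheet correspond to null sets in $D_{ij}$.

(b) The remainder of $L$ is a null set.

(c) For each $k\ne i,j$, almost every chord of $D_{ij}$ parallel to the $k$th axis is, apart from its endpoints, the projection of an oval of $\{i,j,k\}$.

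*Proof.* The line above a point of $D_{ij}$ meets the interior of $Q$. Hence $E_{ij}$ is defined on it, and interchanges the two points where it leaves $Q$. The sheets are the graphs of a convex and a concave function, which are locally Lipschitz. This gives (a).

The remainder lies above the boundary of $D_{ij}$. It can have dimension $n-2$ only if $L$ contains segments above an $(n-3)$-dimensional part of that boundary. For $\delta>0$ there are no segments in $L$, by strict concavity. For $\delta=0$, dropping a suitable further coordinate $h_k$ would map this part onto a set with interior points. The cubic of $\{i,j,k\}$ would then contain a line for an open set of values $h_R$, contrary to Lemma 2.2. This gives (b).

The plane above a chord meets the interior of $Q$, and for $\delta=0$ condition (5) holds for almost every chord by Lemma 2.2. This gives (c). □

In particular, all products of exchanges are defined almost everywhere on these levels and preserve null sets.

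*Lemma 2.4. Active Triples Exist and Reach Every Variable*

Call a triple *active* if $\alpha$, $\beta$ and $\gamma$ are not all the same function of $h_R$. If $\Sigma_0$ is not uniform, there is an active triple. If $T$ is active and $m\notin T$, then $\{i,j,m\}$ is active for some $i,j\in T$.

*Proof.* Consider four variables, and suppose that 124, 134 and 234 are not active. Fix the other $n-4$ communalities so that their submatrix is positive definite. Let $b_{ij}$ denote the partial covariances given those $n-4$ variables. Partialling out variable $l$ as well changes $b_{ij}$ into $b_{ij}-b_{il}b_{jl}/w$, where the partial variance $w$ of $l$ can be any positive number.

Letting $w\to\infty$ shows that all six $b_{ij}^2$ have a common value $b^2$. If $b=0$, all partial covariances in 123 vanish. Otherwise write $\pi_{ijl}=b_{ij}b_{il}b_{jl}$, so that

$$(b_{ij}-b_{il}b_{jl}/w)^2=(b^2-\pi_{ijl}/w)^2/b^2. \tag{10}$$

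The triple 124 gives $\pi_{123}=\pi_{134}=\pi_{234}$, and the triple 134 gives $\pi_{123}=\pi_{124}=\pi_{234}$. All four products are equal, so by (10) the triple 123 has $\alpha=\beta=\gamma$. This holds for all values of the other communalities. Hence 123 is not active, which proves the second statement.

Now suppose that no triple is active. Letting the other communalities tend to infinity in the equalities just obtained, we find that all $\sigma_{ij}^2$ are equal, and that all products $\sigma_{ij}\sigma_{il}\sigma_{jl}$ have a common value $\sigma^3$. For $n=3$ this is immediate. If $\sigma=0$ then $\Sigma_0=0$. Otherwise $s_1=1$ and $s_i=\sigma_{1i}/\sigma$ are signs with $\sigma_{ij}=\sigma s_is_j$. In both cases $\Sigma_0$ is uniform. □

## 3. Arbitrary Covariances

We first reduce ergodicity to a statement about triples.

*Lemma 3.1. Turning of the Active Triples Is Sufficient for Ergodicity*

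Let $\Sigma_0$ be non-uniform, and let $L$ be a level as in Lemma 2.3. If every active triple turns at almost every point of $L$, then the exchanges are ergodic on $L$.

*Proof.* Let $f$ be an invariant function, which we may take to be bounded. By Lemma 2.3 it induces a function $f_{ij}$ on each $D_{ij}$. Say that $f$ *ignores* a set $A$ if it equals, almost everywhere, a function of the communalities outside $A$.

For any two variables $i,j\in A$, this is equivalent to the following condition: for each further $k\in A$, $f_{ij}$ is almost everywhere constant on almost every chord parallel to the $k$th axis. Indeed, on a box in $D_{ij}$ the equivalence is Fubini's theorem. It extends to all of $D_{ij}$ because the sections of a convex set are connected.

It follows that if $f$ ignores both $A$ and $\{i,j,m\}$, with $i,j\in A$, then it ignores $A\cup\{m\}$.

By Fubini's theorem and the ergodicity of irrational rotations, $f$ ignores every active triple. Start from an active triple $T$. Lemma 2.4 allows the other variables to be added one at a time, each by means of a pair from $T$. So $f$ ignores the set of all variables, and is constant. □

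*Theorem 1.* Let $n\ge3$. If $\Sigma_0$ is uniform, the orbit of a positive definite $\Sigma(h)$ consists of the permutations of $h$. If $\Sigma_0$ is not uniform, the exchanges are ergodic on the level $L(\tau,\delta)$ for almost every pair $(\tau,\delta)$ with $\delta>0$. In that case every measurable function of a positive definite $\Sigma(h)$ that is invariant under all exchanges is almost everywhere a function of trace and determinant.

*Proof.* In the uniform case $m_i=m_j$ in (2), so $E_{ij}$ is a transposition.

In the other case, take an active triple and number it so that $\beta\not\equiv\gamma$. Suppose that $W^Nh=h$ on a set of positive volume, for some $N\ge1$. This set is semialgebraic, so it has interior points. For some $h_R$ with $\beta\ne\gamma$, the rational map $W^N$ of $(x,y,z)$ is then the identity. But (8) preserves $xy$, and for large $xy$ its multiplier $\lambda$ is positive and different from one. Thus (8) has infinite order, a contradiction.

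The section through a positive definite point is an oval unless the three diagonal entries of $M^{-1}$ are equal, which happens on a null set. So every active triple turns at almost every positive definite point.

Outside a null set, trace and determinant have independent gradients. By Fubini's theorem, a set of volume zero therefore meets almost every level in a null set. Lemma 3.1 gives ergodicity on almost every level, and the last statement follows by applying it level by level. □

For $n=3$ some levels really are exceptional. Let $\alpha=\beta\ne\gamma$. Then $E_{13}=E_{12}E_{23}E_{12}$, so the group is dihedral and $W=(E_{12}E_{23})^3$. Consider the levels through $h=(w,2w,3w)$. The angle of $W$ is never zero, by Lemma 2.1. It tends to zero as $w\to\infty$, because after rescaling the covariances tend to zero, and for $\Sigma_0=0$ the map $W$ is the identity. The angle therefore passes through rational multiples of $\pi$, and on those levels all orbits are finite.

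## 4. Nonzero Covariances, and Singular Solutions

Theorem 1 says nothing about a prescribed level. In particular it omits $\delta=0$, where the Woodhouse-Jackson procedure performs its second step. With a fourth variable the obstacle just described disappears, because the angle can be followed to infinity without changing trace or determinant.

*Lemma 4.1. A Triple with Nonzero Covariances Turns on Every Level*

Let $n\ge4$, $\sigma_{12}\sigma_{13}\sigma_{23}\ne0$ and $\beta\not\equiv\gamma$. Let $L$ be a level as in Lemma 2.3. Then the triple 123 turns at almost every point of $L$.

*Proof.* Almost every point lies on an oval, by Lemma 2.3. If the lemma fails, there is an $N\ge1$ such that $W^Nh=h$ on a semialgebraic subset of $L\cap X$ of dimension $n-2$. Since $X$ is irreducible, this subset is Zariski dense in $X$. Hence $W^Nh=h$ at every point of $X$, Gramian or not, at which the successive formulas (6) have nonzero denominators.

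Choose any $\rho$ for which $\Sigma_R$ is positive definite, and put $h_R=\rho+\varepsilon^{-1}\mathbf 1$. By (9), the rational functions $\alpha,\beta,\gamma,e$ and $1/t$ of $\varepsilon$ are regular at $\varepsilon=0$. There $1/t$ vanishes, while $\beta$ and $\gamma$ take positive values $\beta_0$ and $\gamma_0$. Write (4) as

$$xy-\gamma=\frac{\alpha x+\beta y+e}{t-x-y}. \tag{11}$$

Take $x_0>0$ with $x_0^2\ne\beta_0$. Let $J\subset(0,\infty)$ be a compact interval containing the numbers $(\gamma_0/\beta_0)^kx_0$, $0\le k\le N$, in its interior.

For small $\varepsilon$ and $x\in J$, the implicit function theorem gives a unique solution $y$ of (11) near $\gamma_0/x$. These solutions form an arc that depends analytically on $\varepsilon$, and on which $1/z\to0$. By (7) and (8), $W$ is regular on the arc. The first coordinate of the image is an analytic function $\psi_\varepsilon(x)$, with

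$$\psi_0(x)=(\gamma_0/\beta_0)\,x. \tag{12}$$

For small $\varepsilon>0$, then, $\psi_\varepsilon$ is increasing on $J$, and the first $N$ images of the point above $x_0$ remain on the arc. Their first coordinates form a monotone sequence that returns to $x_0$. This sequence must be constant, so $W$ fixes the point. The formula for $z^*$ in (7) now gives

$$(\gamma-\beta)(1/x_0-1/x_2)=0. \tag{13}$$

As $\varepsilon\to0$ we have $x_2\to\beta_0/x_0\ne x_0$. Hence $\beta=\gamma$ far out on the ray. Being rational functions, they agree on the whole ray, and in particular at $\rho$. As $\rho$ was arbitrary, $\beta\equiv\gamma$, contrary to assumption. □

*Theorem 2.* Let $n\ge4$, and let $\Sigma_0$ be non-uniform with no zero covariance. Then the exchanges are ergodic on every level $L(\tau,\delta)$, $\delta\ge0$. In particular, almost every point of each level has an orbit that is dense in that level.

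*Proof.* Every active triple can be numbered so that $\beta\not\equiv\gamma$. Apply Lemmas 4.1 and 3.1. □

For $\delta=0$, exceptional starting points can occur. A matrix of rank $n-2$ whose principal minors of order $n-2$ are positive has no residuals left, and is fixed by every exchange. This is the standstill that ten Berge, Snijders and Zegers [1981] found in the Woodhouse-Jackson procedure. Under the conditions of Theorem 2 such matrices form a null set in their level. From almost any other singular matrix, a single half-way step is enough in principle, if sequences of exchanges are allowed.

*Corollary.* Under the conditions of Theorem 2, let $\Sigma(h^*)$ be the MTFA or the CMTFA solution, with trace $\tau^*$, and let $\tau>\tau^*$. For almost every $h\in L(\tau,0)$, one can come arbitrarily close to $h^*$ by going half-way between two points of the orbit of $h$ and then subtracting the smallest eigenvalue once.

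*Proof.* Both solutions are singular [ten Berge, Snijders & Zegers, 1981, Lemma 2.1]. So $p=h^*+n^{-1}(\tau-\tau^*)\mathbf 1$ is interior to $Q$, and subtracting the smallest eigenvalue of $\Sigma(p)$ gives $h^*$. Rotating a line about $p$ through a half turn shows, by continuity, that $p$ is the midpoint of some chord of $Q$. The endpoints of this chord lie in $L(\tau,0)$, and a dense orbit approximates both. □

Theorem 2 also has a distributional reading. For $\delta>0$, let $\mu$ be the probability measure on $L$ obtained by conditioning volume on trace and determinant. The exchanges preserve $\mu$. The density of a Wishart matrix with identity scale depends only on trace and determinant. So $\mu$ is the distribution of the diagonal of such a matrix, given its off-diagonal entries, trace and determinant.

The random ergodic theorem [Kakutani, 1951] states that, for a jointly ergodic family of maps preserving a probability measure, averages along independently drawn maps converge almost surely to the mean, from almost every start. Under the conditions of Theorem 2, exchanging the residuals of uniformly chosen pairs therefore reproduces this conditional distribution, from almost every point of $L$.

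## 5. Generic Covariances and Arbitrary Starting Points

An ergodic group may still have finite orbits, or other closed invariant sets of area zero. These will now be excluded. Throughout this section the $\binom n2$ covariances are algebraically independent over the rationals. This holds for almost every $\Sigma_0$, and hence with probability one for a sample covariance matrix that has a density. No genericity is required of $h$. Both lemmas rest on the fact that a field containing the covariances has transcendence degree at least $\binom n2$.

*Lemma 5.1. For Seven or More Variables, Some Triple Turns at Every Point*

Let $n\ge7$, and let $h$ lie on a level with $\delta>0$. Then some triple turns at $h$.

*Proof.* Let $K=\Sigma(h)^{-1}$. Its diagonal is the gradient of $\log\det\Sigma(h)$. Since $h$ does not maximize the determinant at its trace, this diagonal takes $g\ge2$ distinct values. Let $F$ be the field that they generate.

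For a triple $T$, the matrix $M$ is the inverse of the submatrix $K_T$. Call $T$ *mixed* if the diagonal of $K_T$ is not constant. The section of a mixed triple is an oval.

Suppose that no triple turns. For a mixed triple, say 123, we then have $W^Nh=h$ for some $N\ge1$. Keep the diagonal of $K_T$ fixed. This condition becomes a system of rational equations in $K_{12},K_{13},K_{23}$, with coefficients in $F$ and with denominators that do not vanish for positive definite $K_T$.

The equations are not identities. To see this, take $K_{13}=K_{23}=0$ and $K_{12}=\varepsilon\ne0$. Then $\beta=0\ne\gamma$, so the angle of $W$ is nonzero. It tends to zero with $\varepsilon$, because at $\varepsilon=0$ we still have an oval, on which $W$ is the identity. For small $\varepsilon$ the rotation $W^N$ thus has no fixed point. We conclude that the three off-diagonal entries of each mixed triple are algebraically dependent over $F$.

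The entries of $K$ generate a field containing the covariances, and $F$ has transcendence degree at most $g$. So at least $\binom n2-g$ off-diagonal entries of $K$ are algebraically independent over $F$. Regard them as the edges of a graph $G$ on the $n$ variables. This graph lacks at most $g$ edges and contains no mixed triangle.

If $G$ has an edge $ij$ with $K_{ii}\ne K_{jj}$, then for each other $k$ it lacks $ik$ or $jk$. If $G$ has no such edge, it lacks at least $n-1$ edges. Either way $g\ge n-2$, so at most one triple is not mixed. Deleting at most one edge thus leaves $G$ without triangles. A graph without triangles has at most $n^2/4$ edges [Mantel, 1907]. Since $g\le n$, we obtain

$$\binom n2-n-1\le \frac{n^2}{4}, \tag{14}$$

which is false for $n\ge7$. □

*Lemma 5.2. Every Section Can Be Linked to a Further Variable*

Let $A$ contain $a\ge3$ variables and let its complement $R$ contain $r\ge1$. Fix any $h_R$ for which $\Sigma_R$ is positive definite. Then there are $i,j\in A$ and $m\in R$ whose partial covariances, given $R\setminus\{m\}$, satisfy

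$$c_{ij}c_{im}c_{jm}\ne0,\qquad c_{im}^2\ne c_{jm}^2. \tag{15}$$

*Proof.* Let $V=\Sigma_R^{-1}$ and $U=\Sigma_{AR}V$. For $i\ne j$ in $A$, let $p_{ij}$ be the partial covariance given all of $R$. The covariances $\sigma_{ij}$ are rational functions of $V$, $U$ and the $p_{ij}$, which together have $\binom n2+r$ distinct entries. Further,

$$c_{im}=U_{im}/V_{mm},\qquad c_{ij}=p_{ij}+U_{im}U_{jm}/V_{mm}. \tag{16}$$

If (15) always fails, then for all $i\ne j$ and all $m$,

$$U_{im}U_{jm}\,(V_{mm}p_{ij}+U_{im}U_{jm})\,(U_{im}^2-U_{jm}^2)=0. \tag{17}$$

Any two entries in the same column of $U$ are then algebraically dependent over the field generated by $V$ and the $p_{ij}$. Each column contributes at most one, rather than $a$, to the transcendence degree. The total is at most $\binom n2-(a-2)r<\binom n2$, a contradiction. □

*Theorem 3.* Let $n\ge7$, and let the covariances be algebraically independent over the rationals. Let $\Sigma(h)$ and $\Sigma(\tilde h)$ be positive definite. Then $h$ can be carried arbitrarily close to $\tilde h$ by exchanges if and only if the two matrices have the same trace and the same determinant.

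*Proof.* Necessity is clear. For sufficiency we may assume that $h$ lies on a level $L$, since otherwise $h=\tilde h$. Let $Z$ be the closure of the orbit of $h$. It is invariant, because the exchanges are continuous on $L$.

We show by induction on $a=3,\dots,n$ that $Z$ contains a nonempty relatively open subset $O$ of an $A$-section $S$, where $A$ has $a$ elements and $S$ is a level of the partial covariance matrix of $A$. For $a=3$, Lemma 5.1 provides a whole oval.

Suppose that the statement holds for some $a<n$. Choose $i,j,m$ by Lemma 5.2, and let $S^+$ be the $(A\cup\{m\})$-section that contains $S$. It is a level of a partial covariance matrix of order at least four. Number the triple as $(m,i,j)$. By (15) and (9), it satisfies the assumptions of Lemma 4.1 for that matrix. So it turns at almost every point of $S^+$.

By Lemma 2.3, applied to $S$, the projection of $O$ onto the coordinates in $A\setminus\{i,j\}$ contains a nonempty open set $\Omega$. Let $O^+$ consist of the points of $S^+$ that project into $\Omega$. This is a nonempty open subset of $S^+$. Each of its points lies in the same $\{i,j,m\}$-section as some point of $O$. Wherever the triple turns, that entire section belongs to $Z$. Hence $Z$ contains almost every point of $O^+$, and, being closed, all of $O^+$. The induction is complete.

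For $a=n$ we find that $Z$ has positive area in $L$. Algebraically independent covariances are nonzero and non-uniform, so by Theorem 2 the set $Z$ has full area. As $Z$ is closed, $Z=L$. □

The restriction $n\ge7$ enters only through (14). We have not decided whether Theorem 3 holds for $n=4$, 5 or 6, nor whether zero covariances can be admitted in Theorem 2 for $\delta>0$. The proofs also give no bound on the number of exchanges needed for a given accuracy. The corollary of Section 4 therefore describes what can be reached, and is not a method for computing the greatest lower bound.
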